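# Linear combinations of multivariate matrix Mittag–Leffler vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the indices for which the multivariate generalized matrix Mittag–Leffler (GMML) distributions of Albrecher, Bladt and Bladt are closed under non-negative linear combinations of their coordinates. Closure holds if and only if, of any two indices, the larger is an odd integer multiple of the smaller. For all other indices, every vector with a strictly positive reward matrix has a linear combination that is not GMML, whatever phases and indices are allowed in its representation. This corrects a projection theorem of those authors. When the indices divide one another, we also characterize the individual vectors all of whose non-negative linear combinations are GMML.

## 1. Introduction

A joint model for several risks is often used through weighted sums of its components, so it matters whether such sums stay in a tractable class. For the reward-based phase-type vectors of Kulkarni (1989) they do: every non-negative linear combination is again phase-type. This property is also used to define a wider multivariate class, see Bladt and Nielsen (2017). Attention has focused on whether the wider class is strictly larger, which Peralta (2026) proved in dimensions three and above.

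Albrecher et al. (2021) carried both definitions over to heavy tails, building on the matrix Mittag–Leffler distributions of Albrecher et al. (2020a). Their univariate GMML distributions are absorption times of finite semi-Markov processes with Mittag–Leffler holding times, where each phase has its own index (for such processes see also Ricciuti and Toaldo, 2017). Their multivariate GMML vectors are built from a reward matrix and one index $\alpha_k$ per coordinate. A vector is GMML *in the wide sense* if all its non-negative linear combinations are univariate GMML.

We ask about the inclusion that is routine for phase-type distributions: is a multivariate GMML vector GMML in the wide sense? For equal indices it is, and the same holds for the related one-index construction of Albrecher et al. (2020b). Theorem 5 of Albrecher et al. (2021) asserts it for arbitrary indices. Its proof, however, extracts a single power of the transform variable from each phase, which is impossible when a phase rewards two coordinates with different indices. This leaves open whether some other representation exists, with more phases or new indices.

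The answer is arithmetic. All vectors with given indices are GMML in the wide sense exactly when, of any two indices, the larger is an odd integer multiple of the smaller. Otherwise no vector with a strictly positive reward matrix is (Theorem 4). Thus the indices $(0.2,0.6)$ always give closure, whereas $(0.2,0.4)$ and $(0.2,0.5)$ never do when all rewards are positive. If the indices divide one another and all phases can be visited, the property depends only on the positions of the zeros in the reward matrix (Theorem 3).

The main work lies in proving that representations exist. For a single index this is settled by the characterization of phase-type distributions in O'Cinneide (1990), which requires a dominant real pole. That theorem does not cover our transforms: the non-real poles of $1/(1+cs+s^3)$, $c>0$, lie in the right half-plane. With several indices one faces a realization problem for the positive systems with different fractional orders of Kaczorek (2010), for which we know of no earlier criterion when the orders may be chosen freely. We prove that a projection whose indices are integer multiples of the smallest one, $a$, is GMML if and only if its transform has a real pole as a function of $u^a$ (Theorem 2). The pole need not be dominant.

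The proof separates by positive functionals on a space with an order unit, a method used for non-negative polynomials by Burgdorf et al. (2012), among others. It also borrows the eigenfunctional argument of Krein and Rutman (1948), and Yosida approximation in the spirit of resolvent positive operators (Arendt, 1987).

Section 2 fixes the definitions. Section 3 derives obstructions to a GMML representation, and Section 4 proves the pole criterion. The closure theorems follow in Section 5. Section 6 contains examples, including an explicit representation, and Section 7 concludes.

## 2. Matrix Mittag–Leffler distributions

### 2.1. Notation

Let $\mathbf T=\{t_{ij}\}$ be the sub-intensity matrix of a Markov jump process on $p$ transient phases. Put $\mathbf t=-\mathbf T\mathbf e$, where $\mathbf e$ is the vector of ones. The initial vector $\boldsymbol\pi$ may have a defect $q=1-\boldsymbol\pi\mathbf e$. **We always assume that every phase is visited with positive probability**, since other phases can be deleted. The total time spent in phase $i$ is $\tau_i$, and $\boldsymbol\Delta(x_i)$ is the diagonal matrix with entries $x_1,\dots,x_p$.

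For a real matrix $\mathbf M$ with non-negative off-diagonal entries, let $\eta(\mathbf M)$ be its eigenvalue of largest real part, which is real. We use the following standard facts.

- $\eta(\mathbf M)$ is a non-decreasing and convex function of the diagonal of $\mathbf M$ (for convexity see Cohen, 1981).
- If $\mathbf M\mathbf v\ge\delta\mathbf v$ for a non-zero $\mathbf v\ge\mathbf 0$, then $\eta(\mathbf M)\ge\delta$. In particular $\eta(\mathbf M)\ge m_{ii}$.
- If $\eta(\mathbf M)<0$, then $(-\mathbf M)^{-1}=\int_0^\infty e^{\mathbf Mx}\,dx\ge\mathbf 0$.

### 2.2. Univariate distributions

A distribution is GMML if its Laplace transform can be written as
$$L(u)=q+\boldsymbol\pi\big(\boldsymbol\Delta(u^{\beta_i})-\mathbf T\big)^{-1}\mathbf t=\mathbb E\exp\Big(-\sum_i\tau_iu^{\beta_i}\Big)\tag{1}$$
for some $(\boldsymbol\pi,\mathbf T)$ and some indices $\beta_1,\dots,\beta_p\in(0,1]$. A *path* is a sequence of phases $i_1,\dots,i_m$ which the process follows from start to absorption with positive probability. Summing over paths gives
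$$L(u)=q+\sum\pi_{i_1}t_{i_1i_2}\cdots t_{i_{m-1}i_m}t_{i_m}\prod_{j=1}^m\frac1{u^{\beta_{i_j}}-t_{i_ji_j}}.\tag{2}$$

### 2.3. Multivariate distributions

Let $\boldsymbol\alpha\in(0,1]^n$, and let $\mathbf R=\{r_{ik}\}$ be a non-negative $p\times n$ matrix without zero columns. We write $\mathbf X\sim\mathrm{GMML}(\boldsymbol\alpha,\boldsymbol\pi,\mathbf T,\mathbf R)$ if $\boldsymbol\pi\mathbf e=1$ and
$$\mathbb E\,e^{-\langle\mathbf u,\mathbf X\rangle}=\boldsymbol\pi\Big(\boldsymbol\Delta\Big(\sum_kr_{ik}u_k^{\alpha_k}\Big)-\mathbf T\Big)^{-1}\mathbf t.\tag{3}$$
The vector is GMML in the wide sense if the projection $\langle\mathbf w,\mathbf X\rangle$ has a transform of the form (1) for every non-zero $\mathbf w\ge\mathbf 0$.

Put $\mathbf u=u\mathbf w$ in (3). Phases whose diagonal entry vanishes can be removed by observing the jump process only in the other phases, as in Theorem 1 of Albrecher et al. (2021). The new pair $(\boldsymbol\pi,\mathbf T)$ depends on $\mathbf w$ only through the set of removed phases. The projection then has transform
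$$L(u)=q+\boldsymbol\pi\Big(\boldsymbol\Delta\Big(\sum_kr_{ik}w_k^{\alpha_k}u^{\alpha_k}\Big)-\mathbf T\Big)^{-1}\mathbf t,\tag{4}$$
where no diagonal entry vanishes. The expectation in (1) and the expansion (2) remain valid with these entries in place of $u^{\beta_i}$.

## 3. Obstructions to a representation

Representations are not unique, but the distribution restricts their indices. Expanding (1) in the variables $u^{\beta_i}$ gives $L(u)=\sum_\gamma c_\gamma u^\gamma$ for small $u$. Every bounded interval contains only finitely many exponents, so the coefficients are determined by $L$.

**Lemma 1.** *Let $\Gamma\subset[0,\infty)$ be closed under addition and contain all $\gamma$ with $c_\gamma\neq0$. In every representation (1) of $L$, all indices lie in $\Gamma$. The smallest index is the smallest $\gamma>0$ with $c_\gamma\ne0$.*

*Proof.* If an index $\beta$ is not a sum of smaller indices, only linear terms contribute to $c_\beta$. Then $c_\beta=-\sum_{i:\beta_i=\beta}\mathbb E\tau_i\neq0$, so $\beta\in\Gamma$. This applies to the smallest index. It would also apply to the smallest index outside $\Gamma$, so there is none. ∎

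The first obstruction comes from comparing this with the expansion at infinity.

**Theorem 1.** *Let $\mathbf X\sim\mathrm{GMML}(\boldsymbol\alpha,\boldsymbol\pi,\mathbf T,\mathbf R)$. Suppose that $\alpha_k<\alpha_l$, that $\alpha_l/\alpha_k$ is not an integer, and that columns $k$ and $l$ of $\mathbf R$ are positive in the same rows. Then $w_kX_k+w_lX_l$ is not GMML for any $w_k,w_l>0$.*

*Proof.* Write $a=\alpha_k$ and $b=\alpha_l$. The diagonal entries in (4) are $\xi_iu^a+\xi_i'u^b$ with $\xi_i,\xi_i'>0$. As $u\to\infty$,
$$\frac1{\xi_iu^a+\xi_i'u^b-t_{ii}}=\frac{u^{-b}}{\xi_i'}\Big(1-\frac{\xi_i}{\xi_i'}u^{-(b-a)}+o(u^{-(b-a)})\Big).$$
Let $m$ be the length of a shortest path. Longer paths contribute $O(u^{-(m+1)b})$ in total. Hence, for some $A,A'>0$,
$$L(u)-q=Au^{-mb}-A'u^{-mb-(b-a)}+o(u^{-mb-(b-a)}).\tag{5}$$

Suppose that $L$ also has a representation (1), necessarily with the same $q=L(\infty)$. By Lemma 1, each $\beta_i$ is a sum of copies of $a$ and $b$. Thus it is an integer multiple of $a$ or is at least $b$.

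Call the sum of the indices along a path of this representation its *weight*, and expand (2) in powers $u^{-\gamma}$. A path contributes a positive term with $\gamma$ equal to its weight, and further terms in which indices have been added to its weight. Each $\gamma$ receives finitely many contributions. By (5), the least weight is $mb$.

Call $\gamma\in[mb,mb+b-a]$ *irregular* if $\gamma-mb$ is not an integer multiple of $a$. Since $b-a<b$, only paths of irregular weight can contribute to an irregular $\gamma$. The right endpoint of the interval is irregular and has a non-zero coefficient, so such paths exist. At the least irregular weight only leading terms contribute, so the coefficient there is positive. But by (5), every irregular $\gamma$ has coefficient $0$ or $-A'$. ∎

Integer ratios lead to rational functions. For a given integer $N$, call a polynomial $\sum_{k=1}^Nc_ks^k$ *admissible* if it is non-zero and all $c_k\ge0$. For admissible $\psi_1,\dots,\psi_p$ put
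$$G(s)=\boldsymbol\pi\big(\boldsymbol\Delta(\psi_i(s))-\mathbf T\big)^{-1}\mathbf t,\qquad\kappa(s)=\eta\big(\mathbf T-\boldsymbol\Delta(\psi_i(s))\big).\tag{6}$$
The function $\kappa$ is continuous on $\mathbb R$ and negative on $[0,\infty)$.

**Lemma 2.** *The function $G$ has a real pole if and only if $\kappa$ has a zero. In that case the largest zero $-\sigma$ is a pole, and $G>0$ on $(-\sigma,\infty)$. This occurs whenever some $\psi_i$ has odd degree.*

*Proof.* Put $\mathbf M=\mathbf T-\boldsymbol\Delta(\psi_i(s))$. Where $\kappa(s)<0$, the value $G(s)$ is finite and
$$G(s)\ge\int_2^\infty\boldsymbol\pi e^{\mathbf Mx}\mathbf t\,dx=\boldsymbol\pi e^{\mathbf M}(-\mathbf M)^{-1}e^{\mathbf M}\mathbf t>0.$$
Here $\boldsymbol\pi e^{\mathbf M}$ and $e^{\mathbf M}\mathbf t$ are strictly positive, locally uniformly in $s\in\mathbb R$, because all phases are visited and transient. As $s\downarrow-\sigma$, the eigenvalue $-1/\kappa(s)$ of the non-negative matrix $(-\mathbf M)^{-1}$ tends to infinity. So does its largest entry, and hence so does $G(s)$. The last statement follows from $\kappa(s)\ge t_{ii}-\psi_i(s)$. ∎

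## 4. Existence of representations

We now show that a real pole is enough to make $q+G(u^a)$ a GMML transform. In Sections 4.1–4.3 we assume that $N\ge2$, that $\psi_i'(0)>0$ for some $i$, and that $G$ has a real pole, the largest being $-\sigma$.

The plan is to place $G$ in an ordered vector space whose positive elements are multiples of GMML transforms. We then prove that every non-zero positive functional is strictly positive at $G$.

### 4.1. An ordered algebra of transforms

Let $\mathcal S$ be the smallest set of real rational functions of $s$ that

- contains the non-negative constants and all $1/(\lambda+s^k)$ with $\lambda>0$ and $1\le k\le N$;
- is closed under sums, products, and the map $\phi\mapsto1/(1-\phi)$ for $\phi(0)<1$.

Up to normalization, these operations are mixture, convolution and geometric summation. They preserve the form (1), by the same constructions as for phase-type distributions (cf. Maier and O'Cinneide, 1992). So if $\phi\in\mathcal S$, $\phi(0)=1$ and $0<a\le1/N$, then $\phi(u^a)$ is a GMML transform with indices among $a,2a,\dots,Na$. Our aim is to prove that $G\in\mathcal S$.

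Write $\phi\preceq\chi$ if $\chi-\phi\in\mathcal S$. Such inequalities can be added, and multiplied by elements of $\mathcal S$. For $0<\lambda<\lambda'$, the resolvent identity gives
$$\frac1{\lambda'+s^k}\preceq\frac1{\lambda+s^k},\qquad\frac{\lambda'-\lambda}{\lambda'+s^k}\cdot\frac1{\lambda+s^k}\preceq\frac1{\lambda+s^k}.\tag{7}$$
If $\phi,\chi\in\mathcal S$, $\chi\neq0$, $\phi\chi\preceq c\chi$ and $b>c$, then
$$\frac1{b-\phi}\in\mathcal S\qquad\text{and}\qquad\frac\chi{b-\phi}\preceq\frac\chi{b-c}.\tag{8}$$
Indeed $\phi(0)\le c$, and the difference of the two sides is $(c\chi-\phi\chi)/((b-c)(b-\phi))$.

Let $m\ge1$ be the order of the pole of $G$ at $-\sigma$, and let $d\ge1$ be the order of its zero at infinity. Put
$$y=\frac1{\sigma+1+s},\qquad E=\frac{y^d}{(1-y)^m},\qquad g=\frac GE.$$
Since $1-y=(\sigma+s)y$, the values $g(-\sigma)$ and $g(\infty)$ are finite and positive. Moreover, $E$ is the product of $1/(\sigma+s)$ and an element of $\mathcal S$.

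Let $\mathcal A$ be the set of rational functions $\phi$ for which
$$\|\phi\|=\inf\{c:\ \phi=\phi_1-\phi_2,\ \ \phi_1,\phi_2\in\mathcal S,\ \ (\phi_1+\phi_2)E\preceq cE\}$$
is finite. This expression is subadditive and submultiplicative, and it is at least $\sup_{s\ge0}|\phi(s)|$. Thus $\mathcal A$ is a normed algebra. On $\mathcal A_+=\mathcal A\cap\mathcal S$ the norm equals $\inf\{c:\phi E\preceq cE\}$. If $0\preceq\phi\preceq\chi\in\mathcal A$, then $\phi\in\mathcal A_+$ and $\|\phi\|\le\|\chi\|$. By (7),
$$\Big\|\frac1{\lambda+s}\Big\|\le\frac1{\lambda-\sigma}\quad(\lambda>\sigma),\qquad\text{so that }\|y\|\le1.\tag{9}$$
Let $\Sigma$ be the set of points of $\mathbb C\cup\{\infty\}$ at which no element of $\mathcal A$ has a pole. It contains $[0,\infty]$.

**Lemma 3.**

1. *If $\|\phi\|<1/2$, then $1/(1-\phi)\in\mathcal A$.*
2. *There is $\lambda_0>\max(1,\sigma)^N$ such that the functions $1/(\lambda+s^k)$, $\lambda\ge\lambda_0$, $1\le k\le N$, form a bounded subset of $\mathcal A_+$.*
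3. *Every real rational function without poles in $\Sigma$ belongs to $\mathcal A$.*

*Proof.* 1. Write $\phi=\phi_1-\phi_2$ with $\phi_i\in\mathcal A_+$ and $\|\phi_i\|<1/2$. By (8), $f=1/(1-\phi_1)$ lies in $\mathcal A_+$ and $\|f\|<2$. Then $\chi=f\phi_2$ has norm less than one, and (8) gives $1/(1-\phi)=f(1-\chi)/(1-\chi^2)\in\mathcal A$.

2. We have $sy=1-(\sigma+1)y$. Let $P(y)$ be the Taylor polynomial of degree $k-1$ of $(1-(\sigma+1)y)^{-k}$. All its coefficients are positive, and $(sy)^kP(y)=1+y^kP_1(y)$ with $\deg P_1\le k-1$. For large $\lambda$, therefore,
$$(\lambda+s^k)y^kP(y)=1+y^k\big(\lambda P(y)+P_1(y)\big)\succeq1.$$
Hence $1/(\lambda+s^k)\preceq y^kP(y)\in\mathcal A_+$.

3. The algebra $\mathcal A$ contains $\mathbb R[y]$. If $P_1(y)/P_2(y)\in\mathcal A$ is in lowest terms, Bézout's identity gives $1/P_2(y)\in\mathcal A$. So $\mathcal A$ contains the reciprocal of each irreducible real factor of $P_2(y)$. A function without poles in $\Sigma$ is a polynomial in $y$ times a product of such reciprocals. ∎

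Put $\mathcal M=E\mathcal A$. By Lemma 3, it contains every element of $\mathcal A$ that is $O(s^{-d})$ at infinity. Each $f\in\mathcal M$ satisfies $-cE\preceq f\preceq cE$ for some $c$. Consequently, a linear functional on $\mathcal M$ that is non-negative on $\mathcal M\cap\mathcal S$ and vanishes at $E$ is zero.

Let $\mathcal L$ be the set of linear functionals $\ell$ on $\mathcal M$ that are non-negative on $\mathcal M\cap\mathcal S$ and have $\ell(E)=1$. They satisfy $|\ell(\phi E)|\le\|\phi\|$, so the convex set $\mathcal L$ is compact under pointwise convergence. Furthermore,
$$\max_{\ell\in\mathcal L}\ell(f)=\inf\{c\in\mathbb R:f\preceq cE\},\qquad f\in\mathcal M.\tag{10}$$
This is the Hahn–Banach theorem: the right-hand side is sublinear in $f$, and $\mathcal L$ is exactly the set of linear functionals below it.

### 4.2. Location of the poles

**Lemma 4.** *Let $z\in\Sigma$ be finite. For every admissible $P$,*
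$$\operatorname{Re}P(z)\ge\min_{s\ge-\sigma}P(s).$$
*If $z$ is not real, then $P(z)$ is not real for any admissible $P$.*

*Proof.* Let $0\ne\phi\in\mathcal A_+$ and $r=\lim\|\phi^j\|^{1/j}=\inf\|\phi^j\|^{1/j}>0$. We first show that $r=\phi(s_0)$ for some $s_0\in[-\sigma,\infty]$.

The function $f_J=\sum_{j=0}^Jr^{-j}\phi^j$ satisfies $f_J^2\succeq(J+1)r^{-J}\phi^J$, so $\|f_J\|\ge\sqrt{J+1}$. By (10), choose $\ell_J\in\mathcal L$ with $\ell_J(f_JE)\ge\sqrt{J+1}$. With $r_J=2^{1/J}r$, define
$$Z_J=\sum_{j\ge0}r_J^{-j}\ell_J(\phi^jE),\qquad\tilde\ell_J(f)=Z_J^{-1}\sum_{j\ge0}r_J^{-j}\ell_J(\phi^jf).$$
Then $Z_J\ge\frac12\sqrt{J+1}$, $\tilde\ell_J\in\mathcal L$, and $\tilde\ell_J(\phi f)=r_J(\tilde\ell_J(f)-\ell_J(f)/Z_J)$. Any cluster point $\ell$ of the $\tilde\ell_J$ therefore satisfies $\ell(\phi f)=r\ell(f)$ for all $f$.

The members of $\mathcal L$ with this property form a compact convex set. It is mapped continuously into itself by $\ell\mapsto\ell((1+y)\,\cdot\,)/(1+\ell(yE))$. The Schauder–Tychonoff theorem gives a fixed point, for which $\ell(yf)=y_0\ell(f)$ with $y_0=\ell(yE)\in[0,1]$. Write $\phi=P_1(y)/P_2(y)$ in lowest terms. Applying $\ell$ to $P_1(y)E=P_2(y)\phi E$ gives $P_1(y_0)=rP_2(y_0)$. Hence $P_2(y_0)\neq0$ and $r=\phi(s_0)$, where $s_0\in[-\sigma,\infty]$ corresponds to $y_0$.

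Next, $|\phi(z)|\le r$. Otherwise put
$$\zeta=\phi(z)^j,\qquad\chi=(\zeta^{-1}+\bar\zeta^{-1})\phi^j-|\zeta|^{-2}\phi^{2j}.$$
For large $j$ we have $\|\chi\|<1/2$, while $\chi(z)=1$. Then $1/(1-\chi)\in\mathcal A$ has a pole at $z$, which is impossible.

We have shown that $|\phi(z)|\le\sup_{s\ge-\sigma}\phi(s)$. For $P=\sum c_ks^k$, apply this to $\phi_j=\prod_k(1+c_ks^k/j)^{-j}$, which lies in $\mathcal A_+$ for large $j$. These functions decrease on $[0,\infty)$ and converge locally uniformly to $e^{-P}$. This proves the first claim.

Now let $z$ be non-real, and put $x=\operatorname{Re}z$. If $x\le0$, the admissible polynomial $(s-x)^2-x^2$ violates the first claim. So $\vartheta=|\arg z|$ lies in $(0,\pi/2)$. Taking $P=s^k$ gives $\cos k\vartheta\ge0$ for all even $k\le N$. By induction, $k\vartheta\le\pi/2$ for these $k$, and hence $N\vartheta\le3\pi/4$. The imaginary parts of $z,\dots,z^N$ are therefore non-zero and of one sign. ∎

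Fix $\Lambda$ larger than all the numbers $\lambda_0\psi_i(1)$, $-t_{ii}$ and $-\psi_i(-\sigma-1)$. The matrix $\mathbf B=\Lambda\mathbf I+\mathbf T$ is non-negative and has a positive diagonal.

**Lemma 5.** *Let $z\in\Sigma$ be finite, $0<\rho\le1$ and $|\zeta|\le1$. If $\boldsymbol\Delta(\Lambda+\psi_i(\rho z))-\zeta\mathbf B$ is singular, then $\rho=1$ and $z=-\sigma$. In particular, $g\in\mathcal A$ and $G\in\mathcal M$.*

*Proof.* Write $\psi_i(\rho s)=\sum_kc_{ik}s^k$ and $K(\mathbf x)=\eta(\mathbf T-\boldsymbol\Delta(\sum_kc_{ik}x_k))$. Take $x_k=\operatorname{Re}z^k$. A null vector $\mathbf v$ satisfies $|\Lambda+\psi_i(\rho z)|\,|v_i|\le(\mathbf B|\mathbf v|)_i$. Hence
$$K(\mathbf x)\ge\delta:=\min_i\big\{|\Lambda+\psi_i(\rho z)|-\operatorname{Re}(\Lambda+\psi_i(\rho z))\big\}\ge0.$$
The function $K$ is convex and non-increasing on $\mathbb R^N$, so it has a subgradient $-\mathbf b$ at $\mathbf x$ with $\mathbf b\ge\mathbf 0$. By Lemma 4, there is $s_0\ge-\sigma$ with $\sum b_ks_0^k\le\sum b_kx_k$. It follows that
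$$0\le\delta\le K(\mathbf x)\le K(s_0,\dots,s_0^N)=\kappa(\rho s_0).$$
Since $\kappa<0$ on $(-\sigma,\infty)$ and $\kappa(-\sigma)=0$, we get $\rho=1$ and $\delta=0$. Some $\psi_i(z)$ is then real. By Lemma 4, $z$ is real and $z\ge-\sigma$. Now $\kappa(z)=K(\mathbf x)\ge0$ forces $z=-\sigma$.

The case $\rho=\zeta=1$ shows that $g$ has no pole in $\Sigma$, and Lemma 3 applies. ∎

### 4.3. Positive functionals

Let $\mathcal P$ be the set of $\phi\in\mathcal A$ such that $\ell(\phi f)\ge0$ for all $\ell\in\mathcal L$ and $f\in\mathcal M\cap\mathcal S$. It contains $\mathcal A_+$ and is closed under sums and under norm limits in $\mathcal A$. It is also closed under products, since for $\phi\in\mathcal P$ the functional $\ell(\phi\,\cdot\,)$ is a non-negative multiple of a member of $\mathcal L$.

If $\phi\in\mathcal A$ vanishes at infinity, then $s\phi\in\mathcal A$, and (9) gives
$$\Big\|\phi-\frac\lambda{\lambda+s}\phi\Big\|\le\frac{\|s\phi\|}{\lambda-\sigma}\longrightarrow0\qquad(\lambda\to\infty).\tag{11}$$

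**Lemma 6.**

1. *Every $\ell\in\mathcal L$ is non-negative on $\mathcal P\cap\mathcal M$.*
2. *If $\psi$ is admissible and $\lambda_0\psi(1)<\Lambda$, then $\operatorname{Re}(\Lambda+\psi)>0$ at the finite points of $\Sigma$, and $1/(\Lambda+\psi)\in\mathcal P$.*

*Proof.* For $\lambda>\sigma$, put $\chi_\lambda=(\lambda/(\lambda+s))^{d+3N+N^2}\in\mathcal M\cap\mathcal A_+$. By (9), $\limsup_{\lambda\to\infty}\|\chi_\lambda\|\le1$. By (11), $\phi\chi_\lambda\to\phi$ for every $\phi\in\mathcal A$ that vanishes at infinity.

1. Let $\phi\in\mathcal P\cap\mathcal M$. For $s\ge0$, the functional $f\mapsto f(s)/E(s)$ belongs to $\mathcal L$, so $\phi(s)\ge0$. Thus $\phi=(c+\phi_0)E$, where $c\ge0$ and $\phi_0\in\mathcal A$ vanishes at infinity. Since $\ell(\phi\chi_\lambda)\ge0$,
$$\ell(\phi)\ge\ell(\phi-\phi\chi_\lambda)=c\big(1-\ell(\chi_\lambda E)\big)+o(1).$$
The right-hand side has a non-negative lower limit.

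2. We have $\psi\ge-\lambda_0\psi(1)$ on $[-\sigma,\infty)$. Lemma 4 gives the first assertion, so $V=1/(\Lambda+\psi)\in\mathcal A$. Write $\psi=\sum c_ks^k$, and replace $s^k$ by its Yosida approximation:
$$V_j=\Big(\Lambda+\sum_kc_k\frac{js^k}{j+s^k}\Big)^{-1}=\frac1{\Lambda+j\psi(1)-\phi_j},\qquad\phi_j=\sum_k\frac{c_kj^2}{j+s^k}.$$
Let $\Pi=\prod_{k=1}^N(\lambda_0+s^k)^{-1}\in\mathcal A_+$. By (7),
$$\phi_j\Pi\preceq\frac{j^2\psi(1)}{j-\lambda_0}\,\Pi,\qquad\text{and}\qquad\Lambda+j\psi(1)-\frac{j^2\psi(1)}{j-\lambda_0}\to\Lambda-\lambda_0\psi(1)>0.$$
By (8), for large $j$ we have $V_j\in\mathcal S$, and $V_j\Pi$ is bounded in $\mathcal A$. Now
$$(V_j-V)\chi_\lambda=\frac1j\,(V_j\Pi)\,V\sum_kc_k\Big(\frac{s^{2k}\chi_\lambda}\Pi-\frac1{j+s^k}\,\frac{s^{3k}\chi_\lambda}\Pi\Big).$$
For $i\le3N$ we have $s^i\chi_\lambda/\Pi\in\mathcal A$, so the right-hand side tends to zero in norm. As $V_j\chi_\lambda\in\mathcal A_+$, we get $V\chi_\lambda\in\mathcal P$. Letting $\lambda\to\infty$ gives $V\in\mathcal P$. ∎

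Put $\mathbf D_\rho=\boldsymbol\Delta\big(1/(\Lambda+\psi_i(\rho s))\big)$. For $s\ge0$ and $0<\rho\le1$,
$$G(\rho s)=\sum_{j\ge0}\boldsymbol\pi(\mathbf D_\rho\mathbf B)^j\mathbf D_\rho\mathbf t.\tag{12}$$
Multiplying out gives terms $c_QQ(\rho s)$, where $c_Q>0$ does not depend on $\rho$ and $Q=\prod_j(\Lambda+\psi_{i_j})^{-1}$. We call these functions $Q$ *path products*. They are $O(s^{-d})$, since $c_QQ\le G$ on $[0,\infty)$. By Lemma 6, they lie in $\mathcal P\cap\mathcal M$, and $\ell(Q)\ge0$ for every $\ell\in\mathcal L$.

For $0<\varepsilon<1$, put $E_\varepsilon=y^d(1-(1-\varepsilon)y)^{-m}\in\mathcal M$. These functions increase in the order $\preceq$ as $\varepsilon\downarrow0$, and $E_\varepsilon\preceq E$. Both terms on the right in the next lemma are therefore non-negative.

**Lemma 7.** *For every $\ell\in\mathcal L$ and every path product $Q$,*
$$\ell(G)\ge c_Q\,\ell(Q)+g(-\sigma)\Big(1-\lim_{\varepsilon\downarrow0}\ell(E_\varepsilon)\Big).$$

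*Proof.* For $\rho<1$, the series (12) converges in $\mathcal A$. To see this, complexify and complete $\mathcal A$. Writing functions in lowest terms in $y$, as in Lemma 4, shows that every character of this Banach algebra is evaluation at a point of $\Sigma$. By Lemma 5, $\det(\mathbf I-\zeta\mathbf D_\rho\mathbf B)$ has no zero in $\Sigma$ for $|\zeta|\le1$, its value at infinity being $1$. It is therefore invertible. So $\mathbf D_\rho\mathbf B$ has spectral radius less than one, and its Neumann series converges.

It follows that $G(\rho s)-c_QQ(\rho s)\in\mathcal P\cap\mathcal M$. By Lemma 6,
$$\ell(G(\rho s))\ge c_Q\,\ell(Q(\rho s)).\tag{13}$$

Take $\rho=\sigma/(\sigma+\varepsilon)$ and let $\varepsilon\downarrow0$. We have $G(\rho s)=g_\rho E_\varepsilon$, where
$$g_\rho(s)=\rho^{-m}\Big(\frac{\sigma+1+\rho s}{\sigma+1+s}\Big)^{m-d}g(\rho s).$$
Both $g_\rho$ and $Q(\rho s)/E$ are quotients of polynomials in $y$ of bounded degree. Their coefficients are continuous in $\rho$, and at $\rho=1$ the denominators are invertible in $\mathcal A$. By Lemma 3 and continuity of inversion, $g_\rho\to g$ and $Q(\rho s)/E\to Q/E$ in norm.

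Next, $E_\varepsilon=\theta^mE$ with $\theta=1-\varepsilon/(\sigma+\varepsilon+s)$. By (9), $\|\theta\|\le2$. Also $(1-y)(1-\theta)=\varepsilon y\theta$, so $(1-y)(1-\theta^m)\to0$ in norm. Writing $g=g(-\sigma)+(1-y)g_1$ with $g_1\in\mathcal A$, we obtain
$$\ell(G)-\ell(G(\rho s))=\ell\big(g(1-\theta^m)E\big)+o(1)=g(-\sigma)\big(1-\ell(E_\varepsilon)\big)+o(1).$$
Together with (13), this proves the lemma. ∎

The last lemma is where the linear term of some $\psi_i$ is needed. It is a form of the strong maximum principle for the backward heat equation, which $e^{-xs-ts^2}$ solves in $(x,t)$.

**Lemma 8.** *If $\ell\in\mathcal L$ vanishes on all path products, then $\ell(y^i)=0$ for all $i>d$.*

*Proof.* Choose a phase whose polynomial $\psi$ has $\psi'(0)>0$, and put $V=1/(\Lambda+\psi)$. Let $Q$ be the product along a path through this phase. Since $\mathbf B$ has a positive diagonal, every $QV^j$ is a path product. As $sV\in\mathcal A$, we may define
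$$\mu_{j,i}=\ell(QV^js^i),\qquad0\le i\le j.$$
By assumption, $\mu_{j,0}=0$.

*Step 1: $\mu_{j,1}=0$ for $j\ge2$.* For small $x$ of either sign, $\psi+xs$ is admissible. Lemma 6 gives
$$0\le\ell\Big(\frac{QV^{j-2}}{\Lambda+\psi+xs}\Big)=-x\mu_{j,1}+O(x^2).$$

*Step 2: $\mu_{j,i}=0$ for $i\le j-4$.* Fix $j$, let $2\le i\le j-4$, and assume that $\mu_{j,l}=0$ for $l<i$. For $x>0$ and a positive integer $\nu$, write
$$\Phi(s)=(1+2xs/\nu)^{-\nu}(1+s^2/\nu)^{-\nu}=\sum_{l\le i}\Phi_ls^l+s^{i+1}\Psi(s).$$
By partial fractions, $\Psi$ is a linear combination of the functions
$$(1+2xs/\nu)^{-l},\qquad(1+s^2/\nu)^{-l},\qquad s(1+s^2/\nu)^{-l},\qquad1\le l\le\nu.$$
By (9) and (7), the functions $(\lambda/(\lambda+s))^l$ and $(\lambda/(\lambda+s^2))^l/(\lambda_0+s^2)$ stay bounded in $\mathcal A$ as $\lambda\to\infty$. Since $y^3(\lambda_0+s^2)$ and $sy^3(\lambda_0+s^2)$ belong to $\mathcal A$, the function $y^3\Psi(hs)$ stays bounded as $h\downarrow0$. Moreover, $V^js^{i+1}y^{-3}\in\mathcal A$, and $\Phi(hs)\in\mathcal A_+$ for small $h$. Therefore
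$$0\le\ell\big(QV^j\Phi(hs)\big)=\Phi_i\,\mu_{j,i}\,h^i+O(h^{i+1}),$$
and so $\Phi_i\mu_{j,i}\ge0$.

As $\nu\to\infty$, $\Phi_i$ tends to the $i$th Taylor coefficient of $e^{-2xs-s^2}$. This is $(-1)^iH_i(x)/i!$, where $H_i$ is the Hermite polynomial. For $i\ge2$, $H_i$ takes both signs on $(0,\infty)$. Hence $\mu_{j,i}=0$.

*Step 3: $\ell(Q_1y)=0$ for $Q_1=QV^{N+2}$.* For $x\ge0$, put $V_x=1/(\Lambda+\psi+x(\sigma+s))$. By Lemmas 4 and 6, its denominator has positive real part at the finite points of $\Sigma$. So $V_x$ and $(\sigma+s)V_x$ belong to $\mathcal A$, and the Neumann series shows that $V_x$ is real analytic in $x$, in norm.

At $x_1=\Lambda+\psi(-\sigma-1)>0$, the denominator vanishes at $s=-\sigma-1$. Thus $y=P(s)V_{x_1}$ for a real polynomial $P$ of degree at most $N-1$. For small $x$, Step 2 gives
$$\ell(Q_1PV_x)=\sum_{i\ge0}(-x)^i\,\ell\big(QV^{N+3+i}P(s)(\sigma+s)^i\big)=0.$$
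By analyticity, the left-hand side also vanishes at $x_1$.

*Step 4: removal of $Q_1$.* Let $\lambda>\sigma+1$ and $l\ge1$. By (7), $0\preceq(\lambda+s)^{-l}\preceq cy$ for some $c$. Step 3 and Lemma 6 give $\ell(Q_1(\lambda+s)^{-l})=0$. Let $d_1$ be the degree of the polynomial $1/Q_1$. Expanding this polynomial in powers of $\lambda+s$ yields
$$\ell\big((\lambda+s)^{-d_1-1}\big)=0.$$
For $\lambda=\sigma+1+x$ we have $(\lambda+s)^{-1}=y/(1+xy)$. Expansion in $x\in(0,1)$ shows that $\ell(y^i)=0$ for all $i>d_1$.

Finally, suppose that $i>d$ and $\ell(y^{i+1})=0$. From $0\preceq y^i/(\lambda+s)\preceq y^{i+1}$ we get $\ell(y^i\lambda/(\lambda+s))=0$. Applying (11) to $y^i/E$ gives $\ell(y^i)=0$. Downward induction completes the proof. ∎

### 4.4. The pole criterion

**Theorem 2.** *Let $G$ be given by (6), with admissible polynomials of degree at most $N$, at least one of which has a non-zero linear term. Let $0<a\le1/N$. The distribution with Laplace transform $q+G(u^a)$ is GMML if and only if $G$ has a real pole. In that case the indices can be chosen among $a,2a,\dots,Na$.*

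*Proof.* Suppose that the distribution is GMML. We have $G'(0)=-\sum\psi_i'(0)\mathbb E\tau_i\neq0$. By Lemma 1, the indices of any representation are integer multiples $k_ia$ of $a$, and some $k_i$ equals $1$. So $G$ also has the form (6) with the polynomials $s^{k_i}$, one of which has odd degree. By Lemma 2, it has a real pole.

Conversely, suppose that $G$ has a real pole. If $N=1$, rescaling the rows of $\mathbf T$ gives a representation. So let $N\ge2$, and suppose that $\ell(G)\le0$ for some $\ell\in\mathcal L$.

By Lemma 7, $\ell$ vanishes on all path products and $\ell(E_\varepsilon)\to1$. Expanding $E_\varepsilon$ in powers of $y$ and using Lemma 8 gives $\ell(E_\varepsilon)=\ell(y^d)$. Hence $\ell(y^d)=1$. Since
$$E-yE=y^d(1-y)^{-(m-1)}\succeq y^d,$$
we get $\ell(yE)=0$. The positive functional $\ell(y\,\cdot\,)$ is then zero. Writing $g=g(\infty)+yg_2$ with $g_2\in\mathcal A$, we find $\ell(G)=g(\infty)>0$, a contradiction.

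Thus $\ell(G)>0$ for all $\ell\in\mathcal L$. Applying (10) to $-G$ gives $G\succeq\delta E$ for some $\delta>0$. Hence $G$ and $q+G$ belong to $\mathcal S$. ∎

## 5. Closure under linear combinations

We first treat individual vectors whose indices divide one another. Recall that all phases are visited and that $\mathbf R$ has no zero column.

**Theorem 3.** *Let $\mathbf X\sim\mathrm{GMML}(\boldsymbol\alpha,\boldsymbol\pi,\mathbf T,\mathbf R)$, and suppose that $\alpha_l/\alpha_k$ is an integer whenever $\alpha_k\le\alpha_l$. Then $\mathbf X$ is GMML in the wide sense if and only if, for every $k$, there is a phase $i$ such that*
$$r_{ik}>0\qquad\text{and}\qquad r_{il}=0\ \text{ whenever }\alpha_l/\alpha_k\text{ is an even integer}.\tag{14}$$

*Proof.* Suppose that the condition holds. Given $\mathbf w$, choose $k$ with $w_k>0$ for which $a=\alpha_k$ is smallest. The transform (4) is $q+G(u^a)$, with
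$$\psi_i(s)=\sum_{l:\,w_l>0}r_{il}w_l^{\alpha_l}s^{\alpha_l/a}.$$
These polynomials have degree at most $1/a$. For the phase in (14), $\psi_i$ has a linear term and contains only odd powers. By Lemma 2, $G$ has a real pole, and by Theorem 2 the projection is GMML.

Now suppose that no phase satisfies (14) for some $k$. Let $J$ be the set of $l$ for which $\alpha_l/\alpha_k$ is an even integer. Take $w_k=1$, $w_l=c^{1/\alpha_l}$ for $l\in J$, and all other weights zero. Then
$$\psi_i(s)=r_{ik}s+c\sum_{l\in J}r_{il}s^{\alpha_l/\alpha_k}.$$
For every phase remaining in (4), this polynomial contains an even power. Hence $\inf_{s\in\mathbb R}\psi_i(s)\to0$ as $c\to\infty$, while $\mathbf T$ does not depend on $c$. For large $c$ and all real $s$,
$$\kappa(s)\le\eta(\mathbf T)-\min_i\psi_i(s)<0.$$
Some $\psi_i$ has a linear term, since column $k$ is non-zero. By Lemma 2 and Theorem 2, this projection is not GMML. ∎

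We can now answer the question of the introduction.

**Theorem 4.** *For $\boldsymbol\alpha\in(0,1]^n$, the following are equivalent.*

1. *Every $\mathrm{GMML}(\boldsymbol\alpha,\boldsymbol\pi,\mathbf T,\mathbf R)$ vector is GMML in the wide sense.*
2. *Some $\mathrm{GMML}(\boldsymbol\alpha,\boldsymbol\pi,\mathbf T,\mathbf R)$ vector with all $r_{ik}>0$ is GMML in the wide sense.*
3. *The ratio $\alpha_l/\alpha_k$ is an odd integer whenever $\alpha_k\le\alpha_l$.*

*Proof.* Clearly 1 implies 2. Assume 2. By Theorem 1, all the ratios in question are integers. Theorem 3 then applies, and since $\mathbf R$ has no zero entry, no ratio is even. Finally, under 3, condition (14) only asks that column $k$ be non-zero, so Theorem 3 gives 1. ∎

**Remark 1.** For an individual vector, it is sufficient that condition 3 holds among the coordinates rewarded in each single phase. Each holding time in the path expansion of (4) is then GMML by Theorem 4, and its phase can be replaced by a block of phases. In particular, the feed-forward vectors of Albrecher et al. (2021), which reward one coordinate per phase, are GMML in the wide sense for all indices. The examples in that paper are of this type.

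## 6. Special cases and examples

**Example 1** (One phase). Let $p=1$, $\mathbf T=-1$, $\mathbf R=(1,1)$ and $\boldsymbol\alpha=(a,b)$ with $a<b$. Up to scaling, the projections with two positive weights have the transforms
$$L(u)=\frac1{1+cu^a+u^b},\qquad c>0.$$
Put $N=b/a$. By Theorems 1 and 2, this is a GMML transform if and only if $N$ is an integer and $1+cs+s^N$ has a real zero. Equivalently, either $N$ is an odd integer, or $N$ is an even integer and
$$c\ge\min_{x>0}\frac{1+x^N}x=N(N-1)^{-(N-1)/N}.$$
For $\boldsymbol\alpha=(0.2,0.4)$ the threshold is $2$, so the plain sum $X_1+X_2$ is not GMML.

**Example 2** (An explicit representation). Take $N=3$ and $c=21$ in Example 1. With $P(s)=1+21s+s^3$, put
$$\phi_1=\frac1P,\qquad\phi_2=\frac{s+1}P,\qquad\phi_3=\frac{s^2-s+19}{19P},\qquad\phi_4=\frac{s^2-2s+25}{25P}.$$
Direct multiplication gives
$$\begin{aligned}(s+1)\phi_1&=\phi_2,&(s^2+20)\phi_2&=1+19\phi_3,\\(s+4)\phi_3&=\tfrac1{19}+\tfrac{75}{19}\phi_4,\qquad&(s+2)\phi_4&=\tfrac1{25}+\tfrac{49}{25}\phi_1.\end{aligned}$$
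So $1/(1+21u^a+u^{3a})$ has the representation (1) with
$$\boldsymbol\beta=(a,2a,a,a),\qquad\boldsymbol\pi=(1,0,0,0),\qquad\mathbf T=\begin{pmatrix}-1&1&0&0\\0&-20&19&0\\0&0&-4&75/19\\49/25&0&0&-2\end{pmatrix}.$$

The index $2a$ belongs to neither coordinate. For $N=3$ and any $c>0$, an even multiple of $a$ must occur in every representation. Otherwise, by Lemma 1, all indices are $k_ia$ with $k_i$ odd. At $s=\mathrm i\sqrt c$, each $s^{k_i}$ is then purely imaginary and non-zero, so the path expansion (2) has modulus less than one. But $1/(1+cs+s^3)=1$ at this point. Thus even when closure holds, the original indices need not suffice.

**Example 3** (An even ratio). Let $\boldsymbol\alpha=(a,2a)$ with $a\le1/2$, and
$$\boldsymbol\pi=(1-\varepsilon,\varepsilon),\qquad\mathbf T=-\mathbf I,\qquad\mathbf R=\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$
By Theorem 3, this vector is GMML in the wide sense for every $0<\varepsilon<1$. For $\varepsilon=0$ it reduces to the vector of Example 1 with $N=2$, which is not. An arbitrarily unlikely phase is enough to supply the missing real pole.

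## 7. Conclusion

The multivariate GMML family with given indices is closed under non-negative linear combinations exactly when, of any two indices, the larger is an odd integer multiple of the smaller. For strictly positive rewards, a non-integer ratio is excluded by a sign in the expansion of the transform at infinity. An even ratio is excluded because some projection has no real pole. For odd ratios a finite representation always exists, although it may need indices that none of the marginals has.

Two questions remain open. The proof of Theorem 2 is not constructive and gives no bound on the number of phases. For non-integer ratios, we have also not classified the individual vectors whose reward columns have overlapping but different supports.

## References

Albrecher, H., Bladt, M., and Bladt, M. (2020a). Matrix Mittag–Leffler distributions and modeling heavy-tailed risks. *Extremes*, 23:425–450.

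Albrecher, H., Bladt, M., and Bladt, M. (2020b). Multivariate fractional phase-type distributions. *Fractional Calculus and Applied Analysis*, 23:1431–1451.

Albrecher, H., Bladt, M., and Bladt, M. (2021). Multivariate matrix Mittag–Leffler distributions. *Annals of the Institute of Statistical Mathematics*, 73:369–394. Statements and theorem numbers refer to arXiv:2003.10517.

Arendt, W. (1987). Resolvent positive operators. *Proceedings of the London Mathematical Society*, 54:321–349.

Bladt, M. and Nielsen, B. F. (2017). *Matrix-Exponential Distributions in Applied Probability*. Springer, New York.

Burgdorf, S., Scheiderer, C., and Schweighofer, M. (2012). Pure states, nonnegative polynomials and sums of squares. *Commentarii Mathematici Helvetici*, 87:113–140.

Cohen, J. E. (1981). Convexity of the dominant eigenvalue of an essentially nonnegative matrix. *Proceedings of the American Mathematical Society*, 81:657–658.

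Kaczorek, T. (2010). Positive linear systems with different fractional orders. *Bulletin of the Polish Academy of Sciences: Technical Sciences*, 58:453–458.

Krein, M. G. and Rutman, M. A. (1948). Linear operators leaving invariant a cone in a Banach space. *Uspekhi Matematicheskikh Nauk*, 3(1):3–95.

Kulkarni, V. G. (1989). A new class of multivariate phase type distributions. *Operations Research*, 37:151–158.

Maier, R. S. and O'Cinneide, C. A. (1992). A closure characterisation of phase-type distributions. *Journal of Applied Probability*, 29:92–103.

O'Cinneide, C. A. (1990). Characterization of phase-type distributions. *Stochastic Models*, 6:1–57.

Peralta, O. (2026). Equivalence and separation for multivariate matrix-exponential and phase-type distribution classes. arXiv:2605.15395.

Ricciuti, C. and Toaldo, B. (2017). Semi-Markov models and motion in heterogeneous media. *Journal of Statistical Physics*, 169:340–361.
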